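# Qualitative Robustness of Consistent Support Vector Machines and of Their Banach Space Analogues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Support vector machines are qualitatively robust if the regularization parameter is fixed, but they are consistent only if it tends to zero. We determine when a regularizing norm can give both universal consistency and qualitative robustness against gross errors. For regression with a convex Lipschitz loss on a compact metric space, the answer depends on the covering dimension of that space. A suitable continuous kernel exists if and only if the dimension is at most one. A suitable uniformly convex norm exists if and only if the dimension is finite. In the excluded cases, arbitrarily small contaminations can ruin almost all predictions. We also show that the norms with the best possible breakdown point are exactly those which soft thresholding does not increase, and that such a norm can be $p$-uniformly convex if and only if $p$ exceeds the dimension. Finally, every universal kernel generates a norm of this kind whose Rademacher complexity is at most $6n^{-1/4}$, whatever the dimension.

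AMS Classification numbers: 62G08, 62G35, 46B20, 54F45

KEYWORDS: Nonparametric regression, support vector machines, qualitative robustness, universal consistency, covering dimension

## 1 Introduction

In nonparametric regression, one observes pairs $(x_1,y_1),\dots,(x_n,y_n)\in\mathcal X\times\mathbb R$ and looks for a function which predicts the output from the input. Many methods solve
$$\min_{f\in B}\ \frac1n\sum_{i=1}^n\ell\big(f(x_i)-y_i\big)+\lambda\|f\|^2 \tag{1}$$
in a normed space $B$ of functions. If $B$ is a reproducing kernel Hilbert space (RKHS), the solution is a support vector machine (SVM); see Steinwart and Christmann (2008). Banach spaces are used, e.g., by Zhang et al. (2009) and Combettes et al. (2018). Such a method should learn the best predictor whatever the distribution of the data is. It should also be qualitatively robust in the sense of Hampel (1971): a small change of that distribution should have a small effect, uniformly in $n$.

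Hable and Christmann (2011) proved that SVMs are qualitatively robust for fixed $\lambda$. They also showed that this property is lost for the null sequences $(\lambda_n)$ which consistency requires, and later traced the conflict to ill-posedness (Hable and Christmann, 2013). The known quantitative stability bounds likewise deteriorate as $\lambda\to0$; see Christmann and Steinwart (2007) and Köhler and Christmann (2022).

These results leave a basic question open. In the counterexample of Hable and Christmann (2011), the outliers sit at an input which never occurs under the ideal distribution, and the prediction is spoiled at this input. This does no harm, and no consistent method can avoid it. What matters is whether a small fraction of outliers can spoil more than a small fraction of the predictions. Work on contaminated nonparametric regression, such as Du et al. (2018), Chinot (2019) and Li and Neykov (2026), gives rates under assumptions on the regression function and on the distribution. We ask the question without such assumptions, and for whole classes of norms at once.

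The answer is topological. *Consistency and robustness against gross errors can be reconciled by a continuous kernel if and only if $\dim\mathcal X\le1$, by a uniformly convex norm if and only if $\dim\mathcal X<\infty$, and by some norm in every case.* In particular, no continuous universal kernel on the unit square succeeds, whatever sequence $(\lambda_n)$ is used.

The reason is a leverage effect. If the clean inputs lie in a thin layer between two hypersurfaces, then a few outliers can tilt the fitted function across the layer. The method resists only if functions can be flattened on the layer at little cost in norm. We show that, in high dimension, there are always layers on which this is expensive.

Several ideas are taken from earlier work. The expensive layers are found by the classical smoothing property of the Radon transform (Natterer, 1986), combined with the Hausdorff–Young inequality of Bourgain (1982, 1988). Our sufficient condition is a weak form of the Markov property of Beurling and Deny (1959); see Cipriani and Grillo (2003) for non-quadratic energies. It is exploited by truncation, as in Brezis and Strauss (1973). For the particular norm of $W^{1,p}$, the threshold $p>d$ is familiar from $p$-Laplacian learning (El Alaoui et al., 2016). The complexity bound uses the exponential moment method of Golowich et al. (2018).

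Section 2 contains the setup and Section 3 the results. Section 4 discusses their scope and what remains open. The proofs are collected in the Appendix.

## 2 Regularized Risk Minimization and Qualitative Robustness

Let $\mathcal X$ be a nonempty compact metric space and let $\dim\mathcal X$ be its covering dimension. For example, $\dim[0,1]^d=d$. We write $\mathcal C(\mathcal X)$ for the continuous functions and $\mathcal M_1(\cdot)$ for the Borel probability measures with the weak topology.

Throughout, $\ell:\mathbb R\to[0,\infty)$ is convex and $1$-Lipschitz, with $\ell(0)=0$ and $\ell(t)\to\infty$ for $|t|\to\infty$. Up to scaling, this covers the absolute, pinball, $\varepsilon$-insensitive, logistic and Huber losses. There are $a,b\in(0,1]$ such that
$$\ell_\infty(t):=\lim_{\lambda\downarrow0}\lambda\,\ell(t/\lambda)=a\,t^-+b\,t^+ .$$
As in Hable and Christmann (2011), moment conditions are avoided by using the shifted risk
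$$\mathcal R_{\mathrm P}(f)=\int\ell\big(f(x)-y\big)-\ell(-y)\ \mathrm P\big(d(x,y)\big),\qquad \mathrm P\in\mathcal M_1(\mathcal X\times\mathbb R).$$

We call a Banach space $(B,\|\cdot\|)$ *admissible* if it is a dense linear subspace of $\mathcal C(\mathcal X)$, its norm is strictly convex, and its closed unit ball $U$ is compact in $\mathcal C(\mathcal X)$. We always scale the norm so that $\|f\|_\infty\le\|f\|$. The admissible Hilbert spaces are precisely the RKHSs of continuous universal kernels.

By compactness and strict convexity, $\mathcal R_{\mathrm P}(f)+\lambda\|f\|^2$ has a unique minimizer $f_{\mathrm P,\lambda}\in B$. Comparison with $f=0$ gives $\|f_{\mathrm P,\lambda}\|\le1/\lambda$. We identify a data set $D$ with its empirical measure, so that $f_{D,\lambda}$ solves (1). A sequence $(\lambda_n)\subset(0,\infty)$ defines the estimators
$$T_n:(\mathcal X\times\mathbb R)^n\to\mathcal C(\mathcal X),\qquad D\mapsto f_{D,\lambda_n}.$$
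They are continuous by Lemma 5.1 below.

A distribution $\mathrm P$ with input marginal $\mathrm P_X$ is called *regular* if the conditional risk
$$C_x(t)=\int\ell(t-y)-\ell(-y)\ \mathrm P(dy\,|\,x)$$
has a unique minimizer $f^*_{\mathrm P}(x)$ for $\mathrm P_X$-almost every $x$. This only says that the target is well defined. If $\ell$ is strictly convex, every $\mathrm P$ is regular. Predictors are compared by
$$d_{\mathrm P}(f,g)=\int\min\{1,|f-g|\}\,d\mathrm P_X .$$
The sequence $(T_n)$ is *consistent at* $\mathrm P$ if $d_{\mathrm P}(T_n,f^*_{\mathrm P})\to0$ in $\mathrm P^n$-probability. It is *qualitatively robust against gross errors at* $\mathrm P$ if, for every $\rho>0$, there is an $\varepsilon>0$ such that
$$d_{\rm TV}(\mathrm Q,\mathrm P)\le\varepsilon\quad\Rightarrow\quad d_{\rm Pro}\big(T_n(\mathrm Q^n),T_n(\mathrm P^n)\big)\le\rho\quad\forall\,n\in\mathbb N .$$
Here $d_{\rm TV}(\mathrm Q,\mathrm P)=\sup_A|\mathrm Q(A)-\mathrm P(A)|$, and $d_{\rm Pro}$ is the Prokhorov distance belonging to $d_{\mathrm P}$.

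This requirement is weaker than the one of Hable and Christmann (2011), who use Prokhorov neighborhoods of $\mathrm P$ and the norm of $B$. Both changes are needed. The norm is excluded by their Proposition 5.2. Prokhorov neighborhoods are excluded because, in general, $f^*_{\mathrm P}$ does not depend continuously on $\mathrm P$ in the weak topology.

We say that $B$ *reconciles consistency and robustness* if there is a sequence $(\lambda_n)$ for which $(T_n)$ has both properties at every regular $\mathrm P$.

## 3 Main Results

Our main result holds for each of the loss functions of Section 2.

**Theorem 3.1** *Let $\mathcal X$ be a compact metric space.*

*(a) There is an admissible Hilbert space which reconciles consistency and robustness if and only if $\dim\mathcal X\le1$.*

*(b) There is a uniformly convex admissible space which does so if and only if $\dim\mathcal X<\infty$.*

*(c) There is always some admissible space which does so.*

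The negative assertions follow from a stronger statement. It shows that the method breaks down completely, even if the clean outputs are pure Gaussian noise.

**Theorem 3.2** *Let $B$ be admissible and assume one of the following:*

*(i) $B$ is a Hilbert space and $\dim\mathcal X\ge2$;*

*(ii) $B$ is isomorphic to a Hilbert space and $\dim\mathcal X\ge3$;*

*(iii) $B$ is isomorphic to a uniformly convex space and $\dim\mathcal X=\infty$.*

*Let $\lambda_n\to0$. Then there are a nonempty compact set $F\subset\mathcal X$ and a dense $G_\delta$-set of measures $\mu\in\mathcal M_1(F)$ for which $\mathrm P=\mu\otimes\mathcal N(0,1)$ has the following property. For every $j\in\mathbb N$, there are $n\ge j$, $\varepsilon\in(0,1/j]$ and a distribution $\mathrm P'$ such that $\mathrm Q=(1-\varepsilon)\mathrm P+\varepsilon\mathrm P'$ satisfies*
$$(\mathrm Q^n\otimes\mu)\big\{(D,x):\ |f_{D,\lambda_n}(x)|>j\big\}>1-\tfrac1j . \tag{2}$$
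*If $\mathcal X$ is a finite-dimensional cube or the Hilbert cube, one can take $F=\mathcal X$.*

By (ii), from dimension three on, an SVM cannot even be repaired by passing to an equivalent strictly convex norm on its RKHS.

The positive assertions rest on soft thresholding,
$$S_t(u)=\operatorname{sign}(u)\,(|u|-t)^+,\qquad t>0 .$$
We call $B$ *Markovian* if $S_tf:=S_t\circ f\in B$ and $\|S_tf\|\le\|f\|$ for all $f\in B$ and $t>0$. Examples are the RKHS of $e^{-|x-x'|}$ on an interval and $W^{1,p}([0,1]^d)$ for $d<p<\infty$. With independent random signs $\sigma_i$, let
$$r_n(B)=\sup_{x_1,\dots,x_n\in\mathcal X}\mathbb E\,\sup_{f\in U}\frac1n\sum_{i=1}^n\sigma_if(x_i)$$
be the Rademacher complexity of $U$. Compactness of $U$ implies $r_n(B)\to0$, and $r_n(B)\le n^{-1/2}$ for a Hilbert space.

**Theorem 3.3** *Let $B$ be admissible and Markovian, $\lambda_n\to0$ and $r_n(B)/\lambda_n\to0$. Then $(T_n)$ is consistent and qualitatively robust against gross errors at every regular $\mathrm P$.*

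The Markov property has an exact statistical meaning. In the next theorem, points with output $0$ are regarded as clean and all others as outliers.

**Theorem 3.4** *Let $\ell(t)=|t|$. For an admissible space $B$, the following are equivalent:*

*(a) $B$ is Markovian.*

*(b) For all $\mathrm Q$ and $\lambda$, we have $\mathrm Q\{y=0,\ f_{\mathrm Q,\lambda}(x)\ne0\}\le\mathrm Q\{y\ne0\}$.*

*(c) For all $\lambda$ and all $\mathrm Q$ with $\mathrm Q\{y\ne0\}<\frac12$, we have $\mathrm Q\{y=0,\ f_{\mathrm Q,\lambda}(x)=0\}>0$.*

So either the outliers never spoil more than their own mass of predictions, or a minority of outliers can spoil all of them. Distributions with a single input show that $\frac12$ cannot be increased. Hence the Markovian norms are those with the best possible breakdown point. The dimension determines exactly how convex they can be. Recall that a norm is *$p$-uniformly convex* if its modulus of convexity at $\epsilon$ is at least $c\,\epsilon^p$ for some $c>0$.

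**Theorem 3.5** *Let $2\le p<\infty$. There is a $p$-uniformly convex, admissible, Markovian space on $\mathcal X$ if and only if $\dim\mathcal X<p$. If $\dim\mathcal X<p=2$, it can be chosen to be a Hilbert space.*

The example $W^{1,p}$ suggests that robustness must be paid for with the curse of dimensionality. This is not so. Closing the unit ball of an RKHS under averaging and soft thresholding produces networks of unbounded depth, but their complexity remains dimension-free.

**Theorem 3.6** *Let $H$ be the RKHS of a continuous universal kernel $k$ on $\mathcal X$ with $k(x,x)\le1$. There is an admissible Markovian space $B\supset H$ with $\|f\|\le\sqrt2\,\|f\|_H$ for $f\in H$ and*
$$r_n(B)\le6\,n^{-1/4}\qquad\forall\,n\in\mathbb N .$$
*In particular, Theorem 3.3 applies whenever $\lambda_n\to0$ and $n\lambda_n^4\to\infty$.*

## 4 Conclusions

A Lipschitz loss and a bounded continuous kernel make an SVM robust for each fixed $\lambda$. We have shown that, as soon as the inputs are two-dimensional, no continuous universal kernel keeps this protection at all distributions along a consistent sequence $(\lambda_n)$. The two goals are nevertheless compatible within convex regularized risk minimization. One has to give up the Hilbert norm and, for infinite-dimensional inputs, uniform convexity as well. Dimension-free complexity bounds can be kept.

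Theorem 3.2 uses arbitrarily large outputs, a fixed space $B$ and input distributions which may be singular. It makes no assertion about classification, about kernels which change with $n$, or about a given input distribution with a density. We do not know whether a $p$-uniformly convex space with $p\le\dim\mathcal X<\infty$ can reconcile consistency and robustness; it could be neither a Hilbert space nor Markovian. We also do not know whether the exponent $1/4$ is optimal, or whether (1) can be solved efficiently for the norm of Theorem 3.6.

## 5 Appendix

Subsection 5.1 lists the known results which we use. Subsection 5.2 contains the proofs. For a finite signed measure $\nu$, we write $\nu(g)=\int g\,d\nu$ and $\|\nu\|_1=|\nu|(\mathcal X)$. The conjugate exponent of $p$ is $p'$. Since $U$ is equicontinuous, the map $x\mapsto\delta_x$ is norm continuous from $\mathcal X$ to $B^*$.

### 5.1 Dimension Theory and Geometry of Banach Spaces

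**(F1)** A separable metric space which is a countable union of compact sets of dimension less than $d$ has dimension less than $d$ (Hurewicz and Wallman, 1941, Theorem III 2).

**(F2)** If $V$ is compact metric and $\dim V\ge d$, there is a continuous $G:V\to\mathbb R^d$ such that the image of every continuous $G':V\to\mathbb R^d$ with $\sup|G'-G|\le1$ contains the closed unit ball. This is the existence of a stable value (ibid., Theorem VI 2), after translating and rescaling.

**(F3)** A compact metric space of dimension at most $d$ is the inverse limit of a sequence of compact polyhedra of dimension at most $d$ with piecewise linear bonding maps. This is Freudenthal's theorem; see Engelking (1978, Theorem 1.13.2).

**(F4)** If $B$ is isomorphic to a uniformly convex space, there is a $q\in(1,2]$ such that, for every $d$, the Fourier transform is bounded from $L^q(\mathbb R^d;B^*)$ to $L^{q'}(\mathbb R^d;B^*)$, where $B^*$ is complexified. See Bourgain (1982, 1988) and Hytönen et al. (2023, Chapter 13). If $B$ is isomorphic to a Hilbert space, Plancherel's theorem gives $q=2$.

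**(F5)** For $p\ge2$, quotients of closed subspaces of $L^p$ are $p$-uniformly convex. The dual of a $p$-uniformly convex space has type $p'$, i.e. $\mathbb E\|\sum\sigma_i\xi_i\|^{p'}\le\tau^{p'}\sum\|\xi_i\|^{p'}$ for some constant $\tau$. See Lindenstrauss and Tzafriri (1979, Section 1.e).

**(F6)** If $\varphi:\mathbb R\to\mathbb R$ is $1$-Lipschitz with $\varphi(0)=0$, $A\subset\mathbb R^2$ is bounded and $\sigma$ is a random sign, then
$$\mathbb E\exp\sup_{(u,v)\in A}\big(u+\sigma\varphi(v)\big)\le\mathbb E\exp\sup_{(u,v)\in A}(u+\sigma v).$$
This is the main step in the proof of the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12).

**Lemma 5.1** *Let $R>0$ and let $\Lambda_m\to\Lambda$ uniformly on $RU$, where $\Lambda$ is continuous for $\|\cdot\|_\infty$. Suppose that $g_m$ minimizes $\|\cdot\|^2+\Lambda_m$ on $RU$ and that $g$ is the unique minimizer of $\|\cdot\|^2+\Lambda$ on $RU$. Then $\|g_m-g\|_\infty\to0$.*

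Indeed, $RU$ is compact and $\|\cdot\|$ is lower semicontinuous for uniform convergence. So every limit point of $(g_m)$ minimizes $\|\cdot\|^2+\Lambda$.

### 5.2 Proofs

Theorem 3.1 is deduced from the other theorems at the end.

**Proof of Theorem 3.2:** The proof has four parts. Part 1 defines $F$ and states a claim about the limit problem for $\lambda\to0$. Part 2 finds thin layers on which a certain function is expensive to flatten. Part 3 places the clean inputs on these layers and proves the claim. Part 4 returns to finite samples and applies Baire's theorem.

*Part 1.* Put $d=q=2$ in case (i), and $d=3$, $q=2$ in case (ii). In case (iii), take $q$ from (F4) and an integer $d>2q'$. In all cases, $B$ is reflexive and $\dim\mathcal X\ge d$.

Let $O$ be the union of all open subsets of $\mathcal X$ of dimension less than $d$, and put $F=\mathcal X\setminus O$. For the cubes mentioned in the theorem, $O=\emptyset$. In general, $O$ is a countable union of compact sets of dimension less than $d$, so $F\neq\emptyset$ by (F1). If $W$ is open and $\dim(W\cap F)<d$, then (F1) gives $\dim W<d$ and therefore $W\cap F=\emptyset$. Hence every closed ball of $F$ with positive radius has dimension at least $d$.

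**Claim.** *Let $V_1,\dots,V_N$ be disjoint closed balls of $F$ with positive radii, let $w_i>0$ with $\sum w_i=1$, and let $\eta>0$. Then there are $\mu\in\mathcal M_1(F)$ with $\mu(V_i)=w_i$ and a signed measure $\nu$ with $\|\nu\|_1\le\eta$ such that the minimizer $h\in B$ of*
$$\|g\|^2+\int\ell_\infty(g)\,d\mu-\nu(g) \tag{3}$$
*is nonzero $\mu$-almost everywhere.*

*Part 2.* In case (i), let $B_0$ be the span of the functions $k(\cdot,x)$, where $k$ is the kernel of $B$. Otherwise, let $B_0=B$. Then $B_0$ is dense in $\mathcal C(\mathcal X)$. Choose $e\in B_0$ with $1\le e\le2$. By (F2), Tietze's theorem and density, there are $g_1,\dots,g_d\in B_0$ such that
$$G=(g_1/e,\dots,g_d/e)$$
maps each $V_i$ onto a superset of the closed unit ball of $\mathbb R^d$. Continuous surjections between compact metric spaces have Borel sections. So there are Borel maps $s_i$ from this ball to $V_i$ with $G(s_i(z))=z$. Define $\Psi_i:\mathbb R^d\to B^*$ by
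$$\Psi_i(z)=\frac{\delta_{s_i(z)}}{e(s_i(z))}\quad\text{for }|z|\le1,\qquad\Psi_i(z)=0\quad\text{otherwise}.$$
These maps are bounded, strongly measurable and compactly supported. By (F4) and polar coordinates, there is a unit vector $\theta$ such that
$$\int_{\mathbb R}|s|^{d-1}\,\|\widehat\Psi_i(s\theta)\|^{q'}\,ds<\infty\qquad\forall\,i . \tag{4}$$
By Fubini's theorem, $s\mapsto\widehat\Psi_i(s\theta)$ is the Fourier transform of the function
$$\rho_i(t)=\int_{\theta^\perp}\Psi_i(t\theta+z)\,dz\ \in B^*,\qquad t\in\mathbb R .$$
We show that there are $t\in(-\frac12,\frac12)$ and $\alpha_m\downarrow0$ such that, for every $i$, the difference quotients
$$\xi_{i,m}=\frac{\rho_i(t+\alpha_m)-\rho_i(t)}{\alpha_m}$$
satisfy
$$\alpha_m\|\xi_{i,m}\|^2\to0\ \text{ in case (i)},\qquad(\xi_{i,m})_m\text{ converges in norm in cases (ii), (iii)}. \tag{5}$$

In case (i), Plancherel's theorem and (4) give
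$$\int_{\mathbb R}\int_0^\infty\sum_i\frac{\|\rho_i(t+\alpha)-\rho_i(t)\|^2}{\alpha}\,\frac{d\alpha}{\alpha}\,dt=c\sum_i\int_{\mathbb R}|s|\,\|\widehat\rho_i(s)\|^2\,ds<\infty .$$
Choose $t$ for which the inner integral is finite. Since $d\alpha/\alpha$ has infinite mass near $0$, a suitable sequence $(\alpha_m)$ exists.

In case (ii), (4) says that $\rho_i\in W^{1,2}(\mathbb R;B^*)$. In case (iii), $d>2q'$ is equivalent to $q\big(\frac{d-1}{q'}-1\big)>1$, so (4) and Hölder's inequality give $\int(1+|s|)\|\widehat\rho_i(s)\|\,ds<\infty$. In both cases, $\rho_i$ agrees almost everywhere with a function which is differentiable in norm almost everywhere. Choosing $t$ and all $t+\alpha_m$ outside the exceptional null sets proves (5).

Now put
$$g_0=\sum_{j=1}^d\theta_jg_j-te\in B_0,\qquad K_{i,m}=\{x\in V_i:\ |g_0(x)|\le2\alpha_m\}.$$
For $|z|\le1$, we have $g_0(s_i(z))=e(s_i(z))\,(\theta\cdot z-t)$. So the compact set $K_{i,m}$ contains $s_i(z)$ whenever $\theta\cdot z\in\{t,t+\alpha_m\}$. If $v(t)$ denotes the $(d-1)$-dimensional volume of $\{|z|\le1,\ \theta\cdot z=t\}$, we obtain
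$$\xi_{i,m}(g_0)=v(t+\alpha_m)\to v(t)>0,\qquad\xi_{i,m}(g)=0\ \text{ if }g=0\text{ on }K_{i,m}. \tag{6}$$

*Part 3.* Let $\phi\in B^*$ be a subgradient of $\|\cdot\|^2$ at $g_0$. Then $g_0$ is the unique minimizer of $\|\cdot\|^2-\phi$. In case (i), $\phi=2\langle g_0,\cdot\rangle$ is given by a finitely supported signed measure, and we let every $\nu_m$ be this measure. In the other cases, choose finitely supported signed measures $\nu_m\to\phi$ in $B^*$. This is possible because $B$ is reflexive and point evaluations separate its elements.

Put $A_m=(1+\|\nu_m\|_1)/\eta$. After replacing $(\alpha_m)$ by a subsequence, we have $A_m\alpha_m\to0$. Let $h_m\in B$ be the unique minimizer of
$$\|g\|^2-\nu_m(g)+A_m\sum_iw_i\max_{K_{i,m}}\ell_\infty(g). \tag{7}$$
Comparison with $g_0$ yields
$$\|h_m\|^2-\nu_m(h_m)\le\|g_0\|^2-\nu_m(g_0)+2A_m\alpha_m .$$
In case (i), this reads $\|h_m-g_0\|^2\le2A_1\alpha_m$. In the other cases, it shows that $(h_m)$ is bounded and that every weak limit point minimizes $\|\cdot\|^2-\phi$, so $h_m\to g_0$ weakly. In all cases, (5) implies $\xi_{i,m}(h_m-g_0)\to0$. By (6), we can therefore fix an $m$ such that $h_m$ does not vanish identically on any of the sets $K_{1,m},\dots,K_{N,m}$.

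Consider
$$J(g,\mu)=\|g\|^2-\nu_m(g)+A_m\int\ell_\infty(g)\,d\mu$$
for $\|g\|\le\|\nu_m\|_1$ and probability measures $\mu$ with $\mu(K_{i,m})=w_i$ for all $i$. Both variables range over compact convex sets. The function $J$ is convex and lower semicontinuous in $g$, and affine and continuous in $\mu$. By the minimax theorem, it has a saddle point. Its first component minimizes (7), so the saddle point is of the form $(h_m,\mu)$.

Since $\mu$ maximizes $J(h_m,\cdot)$, it is concentrated on points at which $\ell_\infty(h_m)$ attains its maximum over the respective set $K_{i,m}$. These maxima are positive, so $h_m\ne0$ holds $\mu$-almost everywhere. Moreover, $h_m$ minimizes $J(\cdot,\mu)$ on all of $B$, because $J(g,\mu)>0=J(0,\mu)$ for $\|g\|>\|\nu_m\|_1$. By homogeneity, the Claim holds with $\nu=\nu_m/A_m$ and $h=h_m/A_m$.

*Part 4.* Take $\mu,\nu,h$ from the Claim. With $y_n=\lambda_n^{-2}$ and $Z=1+\|\nu^+\|_1/a+\|\nu^-\|_1/b$, define
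$$\mathrm Q_n=\frac1Z\Big(\mu\otimes\mathcal N(0,1)+\frac{\nu^+}{a}\otimes\delta_{y_n}+\frac{\nu^-}{b}\otimes\delta_{-y_n}\Big).$$
This is a contamination of $\mu\otimes\mathcal N(0,1)$ of size $1-1/Z\le\eta/\min\{a,b\}$.

The function $\lambda_nf_{D,\lambda_n}$ lies in $U$ and minimizes $\|g\|^2+\lambda_n\mathcal R_D(g/\lambda_n)$. The expression $\lambda_n[\ell(u/\lambda_n-y)-\ell(-y)]$ is $1$-Lipschitz in $u$ and vanishes at $u=0$. It tends to $\ell_\infty(u)$ for fixed $y$, to $-au$ for $y=y_n$, and to $bu$ for $y=-y_n$. Dominated convergence and Chebyshev's inequality give
$$\lambda_n\mathcal R_D(g/\lambda_n)\ \longrightarrow\ \Lambda(g):=\frac1Z\Big(\int\ell_\infty(g)\,d\mu-\nu(g)\Big)$$
in $\mathrm Q_n^n$-probability for each $g\in U$. The convergence is uniform on $U$, since $U$ is compact and all these functionals are $1$-Lipschitz for $\|\cdot\|_\infty$.

By (3) and homogeneity, the minimizer of $\|\cdot\|^2+\Lambda$ is $h/Z$. It lies in $U$ because $|\Lambda(g)|\le\|g\|$. Lemma 5.1 shows that $\|\lambda_nf_{D,\lambda_n}-h/Z\|_\infty\to0$ in probability. As $h\ne0$ holds $\mu$-almost everywhere and $\lambda_n\to0$, we get
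$$(\mathrm Q_n^n\otimes\mu)\big\{(D,x):|f_{D,\lambda_n}(x)|>j\big\}\to1\qquad\forall\,j . \tag{8}$$

Let $\mathcal O_j$ be the set of all $\mu\in\mathcal M_1(F)$ for which (2) holds with some $n\ge j$, $\varepsilon\le1/j$ and $\mathrm P'$. The event in (2) is open, and $\mu\mapsto\mathrm Q^n\otimes\mu$ is weakly continuous for fixed $n,\varepsilon,\mathrm P'$. So $\mathcal O_j$ is open by the portmanteau theorem. Given a finitely supported measure $\sum w_i\delta_{x_i}$ on $F$, apply the Claim to small balls around the $x_i$, with $\eta=\min\{a,b\}/j$. By (8), this yields elements of $\mathcal O_j$ arbitrarily close to the given measure. Hence $\mathcal O_j$ is dense, and $\bigcap_j\mathcal O_j$ is a dense $G_\delta$-set by Baire's theorem. $\Box$

**Proof of Theorem 3.3:** Fix a regular $\mathrm P$ and write $f^*=f^*_{\mathrm P}$. It suffices to show
$$n_j\to\infty,\ \ d_{\rm TV}(\mathrm Q_j,\mathrm P)\to0\quad\Rightarrow\quad d_{\mathrm P}(T_{n_j},f^*)\to0\ \text{ in }\mathrm Q_j^{n_j}\text{-probability}. \tag{9}$$
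Indeed, $\mathrm Q_j=\mathrm P$ gives consistency. If robustness failed, there would be $\rho>0$, $\mathrm Q_j$ and $n_j$ with $d_{\rm TV}(\mathrm Q_j,\mathrm P)\to0$ and
$$\rho<d_{\rm Pro}\big(T_{n_j}(\mathrm Q_j^{n_j}),T_{n_j}(\mathrm P^{n_j})\big)\le n_j\,d_{\rm TV}(\mathrm Q_j,\mathrm P).$$
Then $n_j\to\infty$, and by (9) both laws converge to the point mass at $f^*$. This is a contradiction.

To prove (9), we drop the index $j$ and write $\lambda=\lambda_n$, $\varepsilon=d_{\rm TV}(\mathrm Q,\mathrm P)$, $f=f_{D,\lambda}$ and
$$\Delta=\sup_{\|g\|\le3/\lambda}|\mathcal R_D(g)-\mathcal R_{\mathrm Q}(g)| .$$
Symmetrization and the contraction principle give $\mathbb E\Delta\le12\,r_n(B)/\lambda\to0$. We have $\lambda\|f\|^2\le-\mathcal R_D(f)$ and $\ell(-y)-\ell(f(x)-y)\le\min\{1/\lambda,|y|\}$. Therefore,
$$(\lambda\|f\|)^2\le\lambda\Delta+\varepsilon+\int\min\{1,\lambda|y|\}\,d\mathrm P\ \longrightarrow\ 0\quad\text{in probability}. \tag{10}$$

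Fix $f_0\in B$. We may assume $\lambda\|f_0\|\le1$. Let $\psi(u)=u-S_1(u)$ be the truncation to $[-1,1]$, and put
$$c=\psi(f-f_0),\qquad\tilde f=f-c=f_0+S_1(f-f_0).$$
The Markov property gives $\|\tilde f\|\le\|f\|+2\|f_0\|\le3/\lambda$. The losses of $f$ and $\tilde f$ differ by at most $1$. Hence the minimality of $f$ implies
$$\mathcal R_{\mathrm P}(f)-\mathcal R_{\mathrm P}(\tilde f)\le2\varepsilon+2\Delta+4\lambda\|f\|\,\|f_0\|+4\lambda\|f_0\|^2=:E ,$$
and $E\to0$ in probability by (10). Since $c$ and $S_1(f-f_0)$ never have opposite signs, convexity of $\ell$ yields
$$\mathcal R_{\mathrm P}(f_0+c)-\mathcal R_{\mathrm P}(f_0)\le\mathcal R_{\mathrm P}(\tilde f+c)-\mathcal R_{\mathrm P}(\tilde f)\le E. \tag{11}$$

Define $\Gamma_x(s)=C_x\big(s+\psi(f(x)-s)\big)-C_x(s)$. This function of $s$ is $2$-Lipschitz and bounded by $1$ in absolute value. The left-hand side of (11) equals $\int\Gamma_x(f_0(x))\,d\mathrm P_X$. Thus
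$$0\le I:=\int\Gamma_x(f^*(x))\,d\mathrm P_X\le E+2\,d_{\mathrm P}(f_0,f^*).$$
As $B$ is dense in $\mathcal C(\mathcal X)$, the last term can be made arbitrarily small. So $I\to0$ in probability.

For $\alpha\in(0,1]$, regularity implies that $\gamma(x)=\min_\pm C_x(f^*(x)\pm\alpha)-C_x(f^*(x))$ is positive almost everywhere. By convexity, $\Gamma_x(f^*(x))\ge\gamma(x)$ wherever $|f(x)-f^*(x)|\ge\alpha$. For every $\beta>0$, it follows that
$$\mathrm P_X\{|f-f^*|\ge\alpha\}\le\mathrm P_X\{\gamma<\beta\}+I/\beta .$$
Letting first $j\to\infty$ and then $\beta\to0$ proves (9). $\Box$

**Proof of Theorem 3.4:** Assume (a) and put $f=f_{\mathrm Q,\lambda}$. Minimality gives $\mathcal R_{\mathrm Q}(f)\le\mathcal R_{\mathrm Q}(S_tf)$, so
$$\int_{\{y=0\}}\min\{|f(x)|,t\}\,d\mathrm Q\le t\,\mathrm Q\{y\ne0\}.$$
Dividing by $t$ and letting $t\downarrow0$ proves (b). Clearly, (b) implies (c).

Now assume that (a) fails. Extend the norm by $+\infty$ to $\mathcal C(\mathcal X)$, and take $f\in B$ and $t>0$ with $\|S_tf\|>\|f\|$. Balls of $B$ are closed in $\mathcal C(\mathcal X)$. So, for some $\eta>0$, every element of the tube $\{g:\|g-S_tf\|_\infty\le\eta\}$ has norm larger than $\|f\|$. The interior of the tube meets $B$. Let $h$ be the element of least norm in the tube.

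By the Moreau–Rockafellar sum rule, there is a signed measure $\gamma$ in the normal cone of the tube at $h$ such that $h$ minimizes $\|g\|^2+\gamma(g)$ on $B$. With $\varsigma=d\gamma/d|\gamma|\in\{\pm1\}$, the normal cone condition means that $h=S_tf+\eta\varsigma$ holds $|\gamma|$-almost everywhere.

Let $A=\{\varsigma h>0\}$. Almost everywhere, we have $\varsigma(f-h)=\varsigma(f-S_tf)-\eta\le t$. Outside $A$, we have $\varsigma S_tf<0$, hence $\varsigma(f-S_tf)=-t$ and $\varsigma(f-h)\le-t$. Consequently,
$$0<\|h\|^2-\|f\|^2\le\gamma(f-h)\le t\,\big(|\gamma|(A)-|\gamma|(\mathcal X\setminus A)\big).$$
Let $\mathrm Q$ have the input distribution $|\gamma|/\|\gamma\|_1$, with output $y=0$ on $A$ and $y=-\varsigma(x)(1+\|h\|_\infty)$ elsewhere. Then $\mathrm Q\{y\ne0\}<\frac12$, and $h(x)-y$ has the sign $\varsigma(x)$ almost surely. Hence $\mathcal R_{\mathrm Q}(g)-\mathcal R_{\mathrm Q}(h)\ge\gamma(g-h)/\|\gamma\|_1$ for all $g\in B$. This shows $h=f_{\mathrm Q,\lambda}$ for $\lambda=1/\|\gamma\|_1$. Since $h$ has no zero in $A$, (c) fails. $\Box$

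**Proof of Theorem 3.5:** *Part 1: existence.* Let $\dim\mathcal X<p$. By (F3), $\mathcal X$ is the inverse limit of polyhedra $\mathcal X_j$ of dimension less than $p$, with Lipschitz maps $\pi_j:\mathcal X_j\to\mathcal X_{j-1}$ and projections $\mathrm{pr}_j:\mathcal X\to\mathcal X_j$. Fix a triangulation of $\mathcal X_j$ and a probability measure $m_j$ with support $\mathcal X_j$.

For $u\in\mathcal C(\mathcal X_j)$, let $\mathcal D_j(u)$ be the sum of the integrals $\int|\nabla u|^p$ over all simplices of positive dimension. We put $\mathcal D_j(u)=\infty$ unless $u$ is in $W^{1,p}$ on each of them. By Morrey's inequality, every set $\{\mathcal D_j\le C\}$ is equicontinuous. For sequences $u=(u_j)_{j\ge1}$ with $u_j\in\mathcal C(\mathcal X_j)$, define
$$\mathcal E(u)=\sum_{j\ge1}\Big(a_j\mathcal D_j(u_j)+b_j\int|u_j-u_{j-1}\circ\pi_j|^p\,dm_j\Big),\qquad u_0\circ\pi_1:=0 .$$
First choose $a_j>0$ so small that $a_j\mathcal D_j(v)\le2^{-j}$ whenever $v$ is the pullback to $\mathcal X_j$ of a $1$-Lipschitz function on some $\mathcal X_i$, $i\le j$. The differences $u_j-u_{j-1}\circ\pi_j$ with $a_i\mathcal D_i(u_i)\le1$ for all $i$ form an equicontinuous family, and $m_j$ has full support. So we can next choose $b_j$ so large that
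$$\mathcal E(u)\le1\quad\Rightarrow\quad\|u_j-u_{j-1}\circ\pi_j\|_\infty\le2^{-j}\quad\forall\,j . \tag{12}$$

The space $W=\{\mathcal E<\infty\}$ with the norm $\mathcal E^{1/p}$ is isometric to a subspace of an $L^p$-space. It is complete because, by (12), the components of a Cauchy sequence converge uniformly as well as in $W^{1,p}$. Also by (12), the uniform limit $\Pi u=\lim_ju_j\circ\mathrm{pr}_j$ exists. For $\mathcal E(u)\le1$, it satisfies $\|\Pi u\|_\infty\le1$ and $\|\Pi u-u_j\circ\mathrm{pr}_j\|_\infty\le2^{-j}$. Thus $\Pi:W\to\mathcal C(\mathcal X)$ is a compact operator.

Let $B=\Pi(W)$ carry the quotient norm. It is $p$-uniformly convex by (F5), and it is a Hilbert space if $p=2$. By reflexivity, its unit ball is the image of the unit ball of $W$ and is compact in $\mathcal C(\mathcal X)$.

If $v$ is Lipschitz on $\mathcal X_i$, then $v\circ\mathrm{pr}_i\in B$: take $u_j=0$ for $j<i$ and the pullbacks of $v$ for $j\ge i$. These functions are dense in $\mathcal C(\mathcal X)$ by the Stone–Weierstrass theorem. Finally, applying $S_t$ to every $u_j$ does not increase any term of $\mathcal E$ and commutes with $\Pi$. So $B$ is Markovian.

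*Part 2: composition with zigzag functions.* Let $B$ be any admissible Markovian space. It contains the constant $\mathbf 1=e-S_1e$, where $e\in B$ and $e\ge1$. We show
$$\|\varphi\circ g\|\le C_0\|g\|,\qquad C_0=2+8\|\mathbf 1\|, \tag{13}$$
for $g\in B$ and every continuous $\varphi$ with $\varphi(0)=0$ which consists of finitely many linear pieces with slopes in $\{-1,0,1\}$.

Such a $\varphi$ is the difference of two functions of the same kind with slopes in $\{0,1\}$. So it suffices to treat these, with the constant $C_0/2$. Put $R=\|g\|_\infty$. Let $[c_i-t_i,c_i+t_i]$, $i=1,\dots,m$, be the flat pieces of $\varphi$ in $[-R,R]$, in increasing order. If there are none, then $\varphi\circ g=g$. Otherwise define
$$h_1=S_{t_1}(g-c_1),\qquad h_i=S_{t_i}\big(h_{i-1}-(c_i-c_{i-1}-t_{i-1})\big).$$
By induction, $h_i$ is a function of $g$ which has slope $0$ on the first $i$ pieces, has slope $1$ elsewhere, and vanishes on the $i$-th piece. Hence $\varphi\circ g=h_m+\varphi(c_m)$. The absolute values of all constants which were added or subtracted sum to at most $|c_1|+(c_m-c_1)+|\varphi(c_m)|\le4R$. The Markov property gives $\|\varphi\circ g\|\le\|g\|+4R\|\mathbf 1\|$, which proves (13).

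*Part 3: necessity.* Assume in addition that $B$ is $p$-uniformly convex and that $\dim\mathcal X\ge d\ge p$ for an integer $d$. By (F2), density and scaling, there is $G=(g_1,\dots,g_d)\in B^d$ with $G(\mathcal X)\supset[0,1]^d$. For $M\ge2$ and $\mathbf j\in\{1,\dots,M\}^d$, choose $x_{\mathbf j}$ with $G(x_{\mathbf j})=\mathbf j/M$.

Fix $\eta>0$. Select among the $x_{\mathbf j}$ a maximal $\eta$-separated set for the distance $\|\delta_x-\delta_{x'}\|_{B^*}$, and call its elements net points. By compactness, their number is bounded independently of $M$. Let $I$ be the set of indices in $\{1,\dots,M\}$ which are not the first index of a net point. For large $M$, we have $|I|\ge M/2$. For $\mathbf j\in I^d$, put $\xi_{\mathbf j}=\delta_{x_{\mathbf j}}-\delta_{x'}$ with a net point $x'$ such that $\|\xi_{\mathbf j}\|\le\eta$.

For $r=1,\dots,d$, let $\sigma^r_i$ be independent random signs for $i\in I$, and $\sigma^r_i=0$ for $i\notin I$. Put $\sigma_{\mathbf j}=\sigma^1_{j_1}\cdots\sigma^d_{j_d}$ and $\alpha=1/(2M)$. Apply (13) to $g_r$ and to a sum of tent functions of heights $\alpha\sigma_i^r$ centered at the points $i/M$. This gives $u_r\in B$ with $u_r(x_{\mathbf j})=\alpha\sigma^r_{j_r}$ and $\|u_r\|\le C_0\|g_r\|$.

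For $u,v\in\{0,\pm\alpha\}$, we have $uv/\alpha=\frac12(|u+v|-|u-v|)$. Applying this operation $d-1$ times and using (13) for $\varphi=|\cdot|$, we obtain $u\in B$ with
$$u(x_{\mathbf j})=\alpha\sigma_{\mathbf j}\quad\forall\,\mathbf j,\qquad\|u\|\le C_1,$$
where $C_1$ does not depend on $M$, $\eta$ or the signs. As $u$ vanishes at the net points,
$$\alpha|I|^d=\sum_{\mathbf j\in I^d}\sigma_{\mathbf j}\,\xi_{\mathbf j}(u)\le C_1\Big\|\sum_{\mathbf j\in I^d}\sigma_{\mathbf j}\xi_{\mathbf j}\Big\|$$
for every choice of signs. Using the type inequality (F5) once for each $r$, we get $\alpha|I|^d\le C_1\tau^d\eta\,|I|^{d/p'}$. Therefore,
$$\frac14\le\frac{(M/2)^{d/p}}{2M}\le C_1\tau^d\eta ,$$
which is false for small $\eta$. $\Box$

**Proof of Theorem 3.6:** *Part 1: the space.* Let $U_H$ be the unit ball of $H$ and $\Phi(x)=k(\cdot,x)$. Let $K$ be the smallest closed convex subset of $\mathcal C(\mathcal X)$ which contains $U_H$ and is stable under all $S_t$. It is symmetric because $S_t$ is odd. The conditions $|f|\le1$ and $|f(x)-f(x')|\le\|\Phi(x)-\Phi(x')\|_H$ hold on $U_H$ and define a closed, convex, stable set. So $K$ is compact by the Arzelà–Ascoli theorem.

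The gauge $|\cdot|_K$ is therefore a complete norm on the span $B$ of $K$. It is Markovian since $S_t(cf)=cS_{t/c}f$ for $c>0$. With a probability measure $m$ of full support on $\mathcal X$, put
$$\|f\|^2=|f|_K^2+\int f^2\,dm .$$
This equivalent norm is strictly convex and Markovian, and $\|f\|\le\sqrt2\|f\|_H$ on $H$. Its unit ball is a closed subset of $K$. It remains to bound the Rademacher complexity of $K$.

*Part 2: reduction to one threshold.* Fix $\eta\in(0,1]$. Let $\mathcal A$ be the smallest convex set of pairs $(f,s)$ which contains $U_H\times\{0\}$ and is stable under
$$(f,s)\mapsto(S_tf,\,s+t),\qquad0<t\le\min\{\eta,1-s\}.$$
All these pairs satisfy $\|f\|_\infty\le1-s$. Their first components form a convex set which is stable under every $S_t$, because $S_tS_{t'}=S_{t+t'}$ and $S_tf=0$ for $t\ge1-s$. So they are dense in $K$.

Define the increasing sets
$$\mathcal A_0=U_H\times\{0\},\qquad\mathcal A_{j+1}=\operatorname{conv}\big(\mathcal A_0\cup\{(S_\eta g,s+\eta):(g,s)\in\mathcal A_j\}\big),$$
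and let $\mathcal A_\infty$ be their union. We claim that, for every $(f,s)\in\mathcal A$, there is a $g$ with
$$(g,s)\in\mathcal A_\infty\qquad\text{and}\qquad(f-g)^2\le5\eta s\ \text{ on }\mathcal X. \tag{14}$$
This holds on $\mathcal A_0$ and is preserved by convex combinations. For a thresholding step with $t\le\eta$, write $S_t(u)=u-t\psi_t(u)$, where $\psi_t(u)$ is $u/t$ truncated to $[-1,1]$. Then
$$\big(g-t\psi_\eta(g),\,s+t\big)=\big(1-\tfrac t\eta\big)(g,s)+\tfrac t\eta\,(S_\eta g,\,s+\eta)\in\mathcal A_\infty .$$
From $u\psi_t(u)\ge|u|-t/4$ and $|\psi_t|\le1$, we get $(u-v)(\psi_t(u)-\psi_\eta(v))\ge-\eta/2$ for all real $u,v$. Hence
$$\big(S_tf-g+t\psi_\eta(g)\big)^2\le(f-g)^2+t\eta+4t^2\le5\eta(s+t).$$
This proves (14).

*Part 3: exponential moments.* Fix $x_1,\dots,x_n$ and $\beta>0$, and put
$$Z_j=\mathbb E\exp\sup_{(g,s)\in\mathcal A_j}\Big(\beta\sum_{i=1}^n\sigma_ig(x_i)-\frac s\eta\Big).$$
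Taking a convex hull does not change the supremum, and the exponential of a maximum is at most the sum of the exponentials. Applying (F6) to one sign at a time therefore gives $Z_{j+1}\le Z_0+\exp(-1)Z_j$. So $Z_j\le2Z_0$ for all $j$. The bounded differences inequality yields
$$Z_0=\mathbb E\exp\Big(\beta\Big\|\sum_i\sigma_i\Phi(x_i)\Big\|_H\Big)\le\exp\big(\beta\sqrt n+\beta^2n/2\big).$$
In (14), we have $s\le1$. Monotone convergence and Jensen's inequality now give
$$r_n(B)\le\sqrt{5\eta}+\frac{\log2+1/\eta}{\beta n}+\frac1{\sqrt n}+\frac\beta2 .$$
For $\eta=n^{-1/2}$ and $\beta=n^{-1/4}$, the right-hand side is at most $6n^{-1/4}$. $\Box$

**Proof of Theorem 3.1:** The existence assertions in (a) and (b) follow from Theorems 3.5 and 3.3. For (c), let $(\varphi_j)_{j\ge1}$ be dense in the unit ball of $\mathcal C(\mathcal X)$. Then $k(x,x')=\sum_j2^{-j}\varphi_j(x)\varphi_j(x')$ is continuous and universal, and Theorems 3.6 and 3.3 apply.

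For the converse assertions, let $B$ satisfy (i) or (iii) of Theorem 3.2, and assume that $(T_n)$ is consistent and robust at every regular distribution. Every distribution $\mu\otimes\mathcal N(y_0,1)$ is regular, since Gaussian smoothing makes $\ell$ strictly convex. Its target is the constant $y_0+c_\ell$, where $c_\ell$ depends only on $\ell$. As $y_0$ is arbitrary and $|f_{D,\lambda_n}|\le1/\lambda_n$, consistency forces $\lambda_n\to0$.

Take $\mathrm P$ from Theorem 3.2, and let $n_j$ and $\mathrm Q_j$ satisfy (2). Consistency and robustness at $\mathrm P$ imply that $d_{\mathrm P}(T_{n_j},c_\ell)\to0$ in $\mathrm Q_j^{n_j}$-probability. By (2), however, the expectation of this distance tends to $1$. This is a contradiction. $\Box$
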